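# A One-Decision Proof That Targeting Feature Expectations Is Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns rewards from scored trajectories would like to choose the features those trajectories accrue. Burchfiel, Tomasi, and Parr showed that finding a policy with prescribed feature expectations is strongly NP-hard. We give a simpler proof, in which the agent makes a single decision and correctness follows from one identity. The same construction covers every target and every positive discount factor. It also covers deterministic policies with memory, which the original reduction does not. A variant shows that the problem stays hard when the features are state indicators and the target is uniform.

## Introduction

Reward functions are difficult to write by hand, but people can often grade a finished performance. Distance Minimization Inverse Reinforcement Learning (DM-IRL) uses such grades by regressing them on the discounted features of each trajectory (El Asri, Laroche, and Pietquin 2013; Burchfiel, Tomasi, and Parr 2016). The regression is reliable only in the parts of feature space that the data cover. A learner may therefore pick a poorly covered point and look for a policy whose feature expectations equal that point.

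Burchfiel, Tomasi, and Parr (2016, Theorem 3) prove that this search is strongly NP-hard. They encode 3-SAT in a Markov Decision Process (MDP) with six kinds of states. The agent first picks a literal from a random clause and later picks a truth value for that literal's variable. Signed features make the two decisions cancel when they agree, and stationarity keeps the truth values consistent across clauses. With discounting, the features must be rescaled to preserve the cancellation.

We show that one decision is enough. In our MDP a deterministic policy is a candidate three-dimensional matching, and its feature expectations count how often each element is used. No consistency mechanism or rescaling is needed. The only outside result in the proof is the NP-completeness of three-dimensional matching.

## Related Work

Chatterjee, Majumdar, and Henzinger (2006) obtain NP-hardness for deterministic stationary policies from subset sum. Delgrange *et al.* (2020, Lemma 1) give a version in which chance selects an item and the agent makes one decision about it. Both reductions need large numbers, so they give only weak hardness. We borrow the one-decision layout from this work. We also borrow the standard encoding of triples by incidence vectors, which Garey and Johnson (1979) pack into large integers to reduce matching to number partitioning. Our proof combines these two ideas and leaves the vectors unpacked.

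A second line of work embeds Hamiltonian cycles in MDPs (Filar and Krass 1994). Feinberg (2000) treats the discounted case by requiring $1/(1-\gamma^n)$ discounted visits to one vertex of an $n$-vertex graph. For rational $\gamma\in(0,1)$, this target has an exponentially large numerator, so the embedding alone does not give strong hardness. Gerlach *et al.* (2025, Theorem 4) use Hamiltonian paths to prove strong hardness of a related undiscounted problem, making two reachability probabilities equal. Velasquez (2019) proves hardness for deterministic policies under steady-state constraints.

A clause-and-variable construction like that of Burchfiel *et al.* appears in Mannor and Tsitsiklis (2011, Theorem 4) for mean-variance optimization. Table 1 compares the reduction of Burchfiel *et al.* with ours.

**Table 1: Comparison of Reductions**

| | Burchfiel *et al.* | This paper |
|---|---|---|
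| Kinds of states | 6 | 3 (4 with a single start state) |
| Decisions per trajectory | 2, which must agree | 1 |
| Change needed for $\gamma<1$ | Rescale features | None |
| Relies on stationarity | Yes | No |

## Method

Consider a finite MDP with start distribution $D$, transition function $T$, discount factor $\gamma$, and features $\boldsymbol\phi:S\to\mathbb{Q}^k$. Each state has a nonempty set of available actions. The *feature expectations* of a policy $\pi$ are

$$\boldsymbol\mu(\pi)=\sum_{t=0}^{\infty}\gamma^t\,E[\boldsymbol\phi(s_t)\mid\pi].$$

As in the original reduction, we allow $\gamma=1$ when every trajectory enters a zero-feature absorbing state within a bounded number of steps. We exclude $\gamma=0$, where the policy has no effect. A problem is *strongly NP-hard* if it remains NP-hard when all numerators and denominators in the input are bounded by a polynomial in the input length.

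Write $[n]=\{1,\dots,n\}$, let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb{R}^n$, and let $\mathbf 1$ be their sum. Given $U\subseteq[n]^3$, a *selection* consists of one triple $(i,f(i),g(i))\in U$ for each $i\in[n]$. It is a *matching* if $f$ and $g$ are both permutations. Deciding whether $U$ has a matching is the three-dimensional matching problem, which is NP-complete (Karp 1972). We assume that every $i$ begins some triple, since otherwise the answer is plainly no.

### Hardness of Reaching a Feature Target

**Theorem 1.** *Fix any rational $\gamma\in(0,1]$. Finding a deterministic policy with $\boldsymbol\mu(\pi)=\mathbf x$, or deciding whether one exists, is strongly NP-hard. This holds even when $\mathbf x=\mathbf 0$ and all feature values lie in $\{-1,0,1\}$.*

**Proof:** Given $U\subseteq[n]^3$ and any target $\mathbf x\in\mathbb{Q}^{2n}$, build the following MDP.

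1) The agent starts in a uniformly random state $i\in[n]$, which has features $\mathbf x$. It moves to a state $(i,j,l)\in U$ of its choice.

2) State $(i,j,l)$ has features $(\mathbf e_j-\mathbf e_i,\ \mathbf e_l-\mathbf e_i)$. It leads to an absorbing state with zero features.

A deterministic policy is exactly a selection $(f,g)$, and

$$\boldsymbol\mu(\pi)=\mathbf x+\frac{\gamma}{n}\left(\sum_{i=1}^n\mathbf e_{f(i)}-\mathbf 1,\ \ \sum_{i=1}^n\mathbf e_{g(i)}-\mathbf 1\right).\tag{1}$$

This equals $\mathbf x$ if and only if $f$ and $g$ each take every value exactly once, that is, if and only if the selection is a matching. The MDP is built in polynomial time, and for $\mathbf x=\mathbf 0$ its only numbers are $0$, $\pm1$, $1/n$, and $\gamma$. $\square$

### Scope of the Reduction

The original construction has one start state and at most three actions per state. We can meet both restrictions. For the first, add a start state with features $\mathbf x$ that moves uniformly into $[n]$, and give the states in $[n]$ zero features. This replaces $\gamma$ by $\gamma^2$ in (1). For the second, matching remains NP-complete when each value occurs at most three times in each coordinate (Garey and Johnson 1979, problem SP1).

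The proof of Theorem 1 also yields two extensions. Memory cannot help a deterministic policy, because the history at its only decision is just the state $i$. Approximation is hard as well. The vector in parentheses in (1) has integer entries, so $\|\boldsymbol\mu(\pi)-\mathbf x\|_\infty<\gamma/n$ already forces a matching.

The simplification does not depend on starting from matching. If we allow slightly larger features, the same layout works directly from 3-SAT, using the slack terms familiar from the textbook reduction to subset sum. Take one feature per clause and $N$ start states, one for each variable and each clause. A variable moves to one of its two literals, whose features indicate the clauses containing that literal. A clause $c$ moves to a state with features $-h_c\mathbf e_c$, choosing $h_c\in\{1,2,3\}$. If $t_c$ of the chosen literals lie in $c$, then coordinate $c$ of $\boldsymbol\mu(\pi)-\mathbf x$ is $\gamma(t_c-h_c)/N$. The $h_c$ can make every coordinate vanish exactly when the chosen literals satisfy every clause.

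### Randomized Policies

Burchfiel *et al.* define policies as possibly randomized, but their hardness theorem must be read as a statement about deterministic policies, like the result of Chatterjee *et al.* that it strengthens. Their own reduction needs this reading. On the unsatisfiable formula made of all eight clauses on three variables, their MDP gives $\boldsymbol\mu=\mathbf 0$ under the uniformly random policy, by symmetry.

No other reduction can avoid the restriction unless P = NP. For $\gamma<1$, the discounted state-action visit counts of randomized stationary policies are exactly the solutions $y\ge0$ of

$$\sum_a y(s,a)=D(s)+\gamma\sum_{s',a'}T(s\mid s',a')\,y(s',a')\qquad\text{for all } s,$$

and normalizing $y(s,\cdot)$ at each visited state recovers a policy (Altman 1999, Chapter 3). Adding the constraint $\sum_{s,a}y(s,a)\boldsymbol\phi(s)=\mathbf x$ gives a linear program, which is solvable in polynomial time.

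### Hardness with Indicator Features

The reductions above store the instance in the features. Storing it in the transitions instead removes every auxiliary state, and shows that even visiting all states equally often is hard.

**Theorem 2.** *Fix any rational $\gamma\in(0,1)$. Consider MDPs with states $[n]$, features $\boldsymbol\phi(s)=\mathbf e_s$, and start distribution $\mathbf d=\mathbf 1/n$. Deciding whether some deterministic stationary policy has $\boldsymbol\mu(\pi)=\mathbf d/(1-\gamma)$ is strongly NP-hard.*

**Proof:** Let each $(i,j,l)\in U$ be an action at state $i$ with next-state distribution $\frac23\mathbf e_j+\frac13\mathbf e_l$. A policy is again a selection $(f,g)$. If $P$ is its transition matrix, then $\boldsymbol\mu(\pi)$ is the unique solution of $\boldsymbol\mu=\mathbf d+\gamma P^{\top}\boldsymbol\mu$. Hence $\boldsymbol\mu(\pi)=\mathbf d/(1-\gamma)$ if and only if $P^{\top}\mathbf d=\mathbf d$, which says that

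$$2\,|f^{-1}(s)|+|g^{-1}(s)|=3\qquad\text{for all } s\in[n].\tag{2}$$

Every matching satisfies (2). Conversely, (2) gives $|f^{-1}(s)|\le1$ for all $s$, so $f$ is a permutation. Then $|g^{-1}(s)|=1$ for all $s$, so $g$ is one too. The construction takes polynomial time, and all numerators and denominators are $O(n)$. $\square$

### Bounds for Noisy Scores

For completeness we record the other two theorems of Burchfiel *et al.* The argument here is theirs, put in vector form. Let the rows of $M$ be the discounted feature sums of the scored trajectories, and let $\breve{\mathbf w}$ and $\hat{\mathbf w}$ be the true and learned reward weights. Suppose the reported scores are within $\delta$ of $M\breve{\mathbf w}$ and within $\epsilon$ of $M\hat{\mathbf w}$ in the maximum norm. Then $\mathbf u=\breve{\mathbf w}-\hat{\mathbf w}$ satisfies $\|M\mathbf u\|_\infty\le\delta+\epsilon$. For any $\mathbf p=M^{\top}\mathbf a$,

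$$|\mathbf u^{\top}\mathbf p|=|\mathbf a^{\top}M\mathbf u|\le\|\mathbf a\|_1(\delta+\epsilon),$$

which gives their Theorem 1. Now let $\mathbf p$ and $\mathbf q$ be the feature expectations of optimal policies for $\breve{\mathbf w}$ and $\hat{\mathbf w}$, and suppose both lie in the convex hull of the rows of $M$. Since $\hat{\mathbf w}^{\top}(\mathbf p-\mathbf q)\le0$, we get $\breve{\mathbf w}^{\top}(\mathbf p-\mathbf q)\le\mathbf u^{\top}(\mathbf p-\mathbf q)\le2(\delta+\epsilon)$, which is their Theorem 2.

## Discussion and Conclusions

Reaching a feature target with a deterministic policy is hard before any sequential planning takes place. A random start turns one decision into many independent choices, and a vector target is enough to couple them. As in the original proof, the number of features grows with the instance, and we make no claim about a fixed number of features. A learner that only needs to reach its target in expectation can avoid the difficulty by randomizing.
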